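# A short proof of the tensor train rank bounds for local dynamical laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the governing equation of a system with many variables requires a compact parameterization of that equation. For one-dimensional systems with local interactions, Goeßmann, Götte, Roth, Sweke, Kutyniok and Eisert proved that tensor trains provide one, with explicit rank bounds in three formats. Their proof estimates separation ranks and then appeals to the theorem that one tensor train attains all of them simultaneously. We prove the same bounds directly, by indexing the bonds with partial products of the terms of the equation. The train for the whole system comes from a union of sets, and its rank bound from a single count. The proof uses no separation ranks across cuts, no rank factorization and no external result.

## I. Introduction

Many dynamical laws have the form $\mathcal D x_l=f_l(x_1,\dots,x_d)$ for $l=1,\dots,d$, where $\mathcal D$ is a differential operator in time. To recover the *governing equation* $[f_1\dots f_d]$ from data, one expands it in a dictionary of functions (Brunton et al., 2016). Product dictionaries grow exponentially with $d$, which has led to the use of *tensor trains (TT)* for the coefficients (Gelß et al., 2019). The cost of this approach is set by the TT ranks.

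Goeßmann et al. (2020, Thm. 5) bounded these ranks for systems with local interactions. For each cut of the variables, they decompose the components and the whole system into functions that separate across the cut. They then use the theorem that the separation ranks of all cuts are attained by one train (Oseledets, 2011; Holtz et al., 2012), which is proved by successive singular value decompositions. Fuksa et al. (2022) restate the bounds and adapt this method to other interactions. We know of no other published proof.

In this work we replace both steps by one construction. We read the variables from left to right and record the set of partial products formed so far. These sets give a tensor train whose ranks are their cardinalities, and the sets of different components can simply be united.

The underlying device is well known. It is the description of tensor trains by nested subspaces (Hackbusch, 2012), written for spanning sets, or equivalently by weighted automata (Crosswhite & Bacon, 2008). Common partial products are shared in constructions of matrix product operators (Keller et al., 2015), and related explicit trains appear in Gelß et al. (2017) and Ryzhakov & Oseledets (2023). Our contribution is the short proof of the full theorem that this device allows.

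Section II fixes the formats. Section III introduces the construction and states the theorem, which is proved in App. A.

## II. Parameterization by matrix products

Let $V$ be a finite-dimensional space of functions $\mathbb R\to\mathbb R$ containing the constant $1$. We identify $V^{\otimes d}$ with the span of the products $v_1(x_1)\cdots v_d(x_d)$ with $v_k\in V$. The *CP-rank* of a function is the least number of such products that sum to it.

A *TT representation* of a row of $m$ functions is an identity
$$[h_1(x)\ \dots\ h_m(x)]=A^1(x_1)\,A^2(x_2)\cdots A^d(x_d), \tag{1}$$
where the *core* $A^k$ is an $r_{k-1}\times r_k$ matrix with entries in $V$, and $r_0=1$, $r_d=m$. Its *ranks* are $r_1,\dots,r_{d-1}$. Expanding the entries in a basis of $V$ gives the usual order-three cores of the coefficient tensor.

The three models of Goeßmann et al. (2020, Fig. 3) are the following.

- **Separate trains.** Each $f_l$ has its own representation (1) with $m=1$.
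- **Selection tensor.** Each site $k$ carries $n$ cores $A^k_1,\dots,A^k_n$ of a common size $r_{k-1}\times r_k$, with $r_0=r_d=1$. *Activation types* $q_{kl}\in\{1,\dots,n\}$ choose among them:
$$f_l(x)=A^1_{q_{1l}}(x_1)\cdots A^d_{q_{dl}}(x_d). \tag{2}$$
This is the contraction of the cores with $S=\sum_l e_{q_{1l}}\otimes\dots\otimes e_{q_{dl}}\otimes e_l$.
- **Single train.** The row $[f_1\dots f_d]$ has one representation (1) with $m=d$.

## III. Tensor trains from partial products

### A. Chains of functions

**Definition 1 (Chain).** Finite sets $L_0=\{1\},L_1,\dots,L_d$ of functions on $\mathbb R^d$ form a *chain* if, for $k\ge1$, every $v\in L_k$ can be written as
$$v(x)=\sum_{u\in L_{k-1}}u(x)\,A^k_{uv}(x_k)\qquad\text{with } A^k_{uv}\in V. \tag{3}$$

No linear independence is required.

**Observation 2 (Chains give trains).**

(a) *For any chain, every row of functions from $\operatorname{span}L_d$ has a TT representation with ranks $r_k=|L_k|$.*

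(b) *The termwise union of finitely many chains is a chain.*

*Proof.* (a) List each $L_k$ as a row. Then (3) says $L_k=L_{k-1}A^k(x_k)$, so $L_d=A^1(x_1)\cdots A^d(x_d)$. The given row equals $L_dC$ for a constant matrix $C$, which we absorb into $A^d$.

(b) For each $v$, keep its expansion from one of the chains and give all other $u$ the coefficient $0$. ∎

### B. One-dimensional interacting systems

The next definition and theorem are Def. 4 and Thm. 5 of Goeßmann et al. (2020). Throughout, $s_1,s_2\ge0$ and $N\ge1$ are integers.

**Definition 3 (One-dimensional systems).** A governing equation is *one-dimensional* with *interaction range* $(s_1,s_2)$ and *separation rank* $N$ if
$$f_l(x)=\sum_{(i_{l-s_1},\dots,i_{l+s_2})\in\mathcal I_l}\ \prod_{k=l-s_1}^{l+s_2}g_{i_k}(x_k),\qquad l=1,\dots,d,$$
for univariate functions $g_1,\dots,g_{\bar p}$ and index sets with $|\mathcal I_l|\le N$. Factors with $k\notin\{1,\dots,d\}$ are read as $1$. The *leg embedding space* is $V=\operatorname{span}\{1,g_1,\dots,g_{\bar p}\}$.

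**Theorem 4 (Ranks of one-dimensional systems).** *For such an equation, every $f_l$ lies in $V^{\otimes d}$, and the following hold.*

(i) *Every $f_l$ has CP-rank at most $N$.*

(ii) *Every $f_l$ has a TT representation with $r_k\le N$ for $l-s_1\le k<l+s_2$ and $r_k=1$ for all other $k$.*

(iii) *The system has a selection tensor representation with $n=s_1+s_2+2$ and ranks at most $N$.*

(iv) *The system has a single TT representation with $r_k\le k-s_2+1+N(s_1+s_2)$.*

The proof in App. A needs only Observation 2. Part (i) is immediate, as in the original. Part (iii) combines the original selection tensor with the standard diagonal cores of a CP-decomposition (Oseledets, 2011).

The main simplification is in (ii) and (iv). We keep the original distinction between components that lie left of a cut, across it, or right of it. However, the partial products at consecutive cuts fit together by construction, so no theorem is needed to assemble them into a train. The count in (iv) is also uniform in $k$. In particular, it covers $k<s_2$, where the number of components left of the cut is $0$ and not $k-s_2$.

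## IV. Conclusion and outlook

We have obtained the rank bounds for local governing equations by listing partial products and counting them. The cores can be read off from the terms of the equation, without subtraction or division.

The bound (iv) is attained away from the boundary, so improving it there requires more structure. When a system has such structure, one can look for a smaller chain. Both points are illustrated in App. B. Since Observation 2 does not involve locality, it may also shorten the rank estimates for the non-local systems of Fuksa et al. (2022).

## Appendix A. Proof of Theorem 4

Let $W_l=\{l-s_1,\dots,l+s_2\}$. Insert factors $1$ outside $W_l$ and, if $|\mathcal I_l|<N$, add terms with the factor $0$ at site $l$. This gives
$$f_l(x)=\sum_{\nu=1}^N\prod_{k=1}^d g_{l\nu k}(x_k),\qquad g_{l\nu k}\in V,\qquad g_{l\nu k}=1\ \text{ for } k\notin W_l. \tag{4}$$
Hence $f_l\in V^{\otimes d}$, and **(i)** holds.

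**(ii)** For $0\le k\le d$, define the set of functions
$$L^l_k=\begin{cases}\big\{\prod_{j=1}^k g_{l\nu j}(x_j)\ :\ 1\le\nu\le N\big\}&\text{if } k<l+s_2,\\[3pt] \{f_l\}&\text{if } k\ge l+s_2.\end{cases}$$
These sets start with $L^l_0=\{1\}$ and form a chain. Indeed, a step to $k<l+s_2$ multiplies the $\nu$-th product by $g_{l\nu k}(x_k)$. The step to $k=l+s_2$ does the same and adds the $N$ results. Later steps multiply by $1$.

Each set has at most $N$ elements. It equals $\{1\}$ for $k<l-s_1$ and $\{f_l\}$ for $k\ge l+s_2$. Since $f_l\in\operatorname{span}L^l_d$ by (4), Observation 2(a) gives (ii).

**(iii)** Let $D^k_l=\operatorname{diag}(g_{l1k},\dots,g_{lNk})$, and let $\mathbf 1\in\mathbb R^N$ be the all-ones vector. Then (4) reads
$$f_l(x)=\mathbf 1^{T}D^1_l(x_1)\cdots D^d_l(x_d)\,\mathbf 1 .$$
A site $k$ lies in at most $s_1+s_2+1$ of the sets $W_l$, and $D^k_l$ is the identity for all other $l$. So at most $s_1+s_2+2$ matrices occur at site $k$. Label them by $q_{kl}=k-l+s_1+2$ for $k\in W_l$ and by $q_{kl}=1$ otherwise, and give unused labels the zero matrix. Absorbing $\mathbf 1^T$ and $\mathbf 1$ into the first and last cores yields (2) with ranks $N$.

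**(iv)** By Observation 2(b), the sets $L_k=\bigcup_{l=1}^d L^l_k$ form a chain, and $\operatorname{span}L_d$ contains every $f_l$. Only the indices $l\le k+s_1$ can contribute a function other than $1$ to $L_k$. Each of them contributes at most one function, except that those with $l>k-s_2$ may contribute $N-1$ more. There are at most $s_1+s_2$ such exceptions. Observation 2(a) therefore gives a single train with
$$r_k=|L_k|\le 1+(k+s_1)+(N-1)(s_1+s_2)=k-s_2+1+N(s_1+s_2).\qquad∎$$

## Appendix B. Examples of governing equations

Neither example is needed for the proof of Theorem 4.

### A. The Fermi–Pasta–Ulam–Tsingou equation

Put $x_0=x_{d+1}=0$ and $h_k=(x_k-x_{k-1})+\beta(x_k-x_{k-1})^3$. The equation is $f_l=h_{l+1}-h_l$. Let $V$ be the polynomials of degree at most three, and take $L_0=\{1\}$ and
$$L_k=\{1,\,x_k,\,x_k^2,\,x_k^3,\,h_1,\dots,h_k\},\qquad 1\le k\le d.$$
Expanding $h_k$ in powers of $x_{k-1}$ shows that this is a chain. The span of $L_d$ contains $h_1,\dots,h_{d+1}$, and hence every $f_l$. So there is a single train with $r_k\le k+4$. This matches the ranks stated for $1<k<d$ by Goeßmann et al. (2020, Obs. 7).

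### B. Systems attaining the bounds

**Observation 5 (Sharpness).** *Let $g_i(t)=t^i$ for $1\le i\le\bar p$, with $\bar p$ large enough. Choose $N$ tuples for each $\mathcal I_l$ so that no index value is used twice anywhere in the system. Let $1\le k<d$.*

(a) *If $l-s_1\le k<l+s_2$, every TT representation of $f_l$ has $r_k\ge N$.*

(b) *If $s_2\le k<d-s_1$, every single TT representation of the system has $r_k\ge k-s_2+1+N(s_1+s_2)$.*

*Proof.* A *section* of a function is obtained by fixing the values of $x_{k+1},\dots,x_d$. In (1), all sections of $h_1,\dots,h_m$ lie in the span of the $r_k$ entries of $A^1(x_1)\cdots A^k(x_k)$. Thus $r_k$ is at least the dimension of the space spanned by the sections.

(a) Here $W_l$ contains both $k$ and $k+1$. So $f_l=\sum_{\nu=1}^N u_{l\nu}v_{l\nu}$, with distinct monomials $u_{l\nu}$ in $x_1,\dots,x_k$ and distinct monomials $v_{l\nu}$ in the other variables. The $v_{l\nu}$ are linearly independent, so their vectors of values span $\mathbb R^N$. The sections of $f_l$ therefore span the $N$-dimensional space generated by the $u_{l\nu}$.

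(b) The span of the sections of $f_1,\dots,f_d$ contains:

- the $k-s_2$ functions $f_l$ with $l\le k-s_2$;
- the $N(s_1+s_2)$ monomials $u_{l\nu}$ with $k-s_2<l\le k+s_1$, by the proof of (a);
- the constant $1$, because $f_d\neq0$ does not depend on $x_1,\dots,x_k$.

These polynomials are nonzero and no two share a monomial, so they are linearly independent. ∎
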